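\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}

\begin{document}
\title{A Spectral Law for Multi-relational Learning with Graphs: An Efficient Algorithm and a Matching Low-degree Bound for Log-concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Knowledge graphs are used to predict $n$-way relations from very few labeled tuples. We study how many labels they save an efficient learner. The relation is a tensor of fixed order and fixed multilinear rank whose factors are drawn independently from centered log-concave priors. This class includes the priors defined by Laplacian and total variation penalties on arbitrary graphs. Tuples are sampled uniformly and carry binary labels whose mean is proportional to the tensor entry, apart from rare clipping. For rank above one, we assume a well-conditioned core and comparable leading eigenvalues. We give an explicit sample threshold that depends on the priors only through their covariance eigenvalues. A polylogarithmic factor above it, a polynomial-time algorithm that knows the covariances explains a prescribed fraction of the variance, up to any fixed tolerance. A polylogarithmic factor below it, no estimator of polylogarithmic degree in the labels explains appreciably more. The proof of the lower bound uses stochastic localization and the logarithmic Poincar\'e bound for log-concave measures. For the nearly massless Gaussian field on three three-dimensional tori with $N$ vertices, the threshold is $N$ up to logarithms. This is statistically optimal, while every method linear in the labels, including label propagation, needs order $N^3$ labels. In dimension four or more, the low-degree barrier $N^{n/2}$ of tensor completion remains.
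\end{abstract}
\begin{IEEEkeywords}
multi-relational learning, tensor product graph, hyperlink prediction, tensor completion, low-degree polynomials, log-concave measures
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{L}{abel} propagation predicts the labels of vertices by smoothing a few known labels over a graph \cite{zhu,zhou}. On the tensor product of $n$ graphs it predicts $n$-way relations, such as author--paper--venue triples. Li et al.\ \cite{li} made this computation scalable by keeping selected eigen-pairs of the product graph. They found that the graphs allow useful prediction from very sparse labels, where tensor decomposition fails. They proposed, as future work, to determine the appropriate rank from the spectrum.

Behind that proposal is a basic question: how many labels do given graphs save? Without side information, about $N$ entries determine a low-rank tensor of side $N$, but the known efficient methods for noisy entries need about $N^{n/2}$, and there is evidence that this is unavoidable \cite{bm,ms}. The barrier can be lowered when one is given accurate subspaces \cite{ling} or vectors with constant correlation with the factors \cite{yuxi}. A graph need supply neither. It may only place a vanishing fraction of the variance on its leading eigenvectors, spread over many scales.

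We answer the question for log-concave priors, up to polylogarithmic factors and with low-degree polynomials as the model for lower bounds. Throughout, the order and rank are fixed, the labels are binary and uniformly sampled, and the conditioning and clipping assumptions of Section \ref{sec:problem} hold. The contributions are as follows.
\begin{itemize}
\item We define a threshold $M^*$ by a max--min problem over the ranks kept in the $n$ modes. It depends only on the eigenvalues of the prior covariances.
\item We give a polynomial-time algorithm, StagedTLP, that attains $M^*$. It reads a schedule of ranks from the spectra and never forms the tensor. Its guarantee also holds for deterministic bounded factors with a known spectral profile, and it needs no incoherence of the eigenvectors.
\item We prove a matching lower bound for low-degree polynomials of the labels, for \emph{every} centered log-concave prior. Thus two convex graph penalties with the same covariance spectrum have the same threshold.
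\item We compare $M^*$ with the statistical limit and with linear methods. For eigenvalues decaying as $j^{-\beta}$, $0\le\beta<1$, the threshold is $N^{\max\{1,\,n\min(1/2,\,1-\beta)\}}$. The graphs can therefore remove the computational gap without changing the statistical exponent.
\end{itemize}
The lower bound is unconditional for the stated class of estimators. It is not a lower bound for all polynomial-time algorithms.

\section{Problem formulation}\label{sec:problem}
The published results that we use are stated in Appendix \ref{app:facts}.

\medskip\noindent\textbf{Notations and operators:} There are $n\ge2$ graphs. Graph $i$ has $I_i$ vertices, where $r\le I_i\le N$ and $N\ge3$. We write $\ell=\log N>1$. Functions of vertices or of tuples carry the averaged norm $\|x\|^2=\E_a x(a)^2$, with $a$ uniform, and the corresponding inner product. For coefficient vectors $|\cdot|$ is the Euclidean norm. For matrices $\|\cdot\|$ is the operator norm and $\sigma_r$ is the $r$-th singular value. The coordinatewise maximum is $\vee$.

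\medskip\noindent\textbf{Graph priors:} Graph $i$ supplies a centered log-concave law $\nu_i$ on $\R^{I_i}$, scaled so that $\E\|x\|^2=1$. Its covariance has orthonormal eigenvectors $\psi_{ij}$ and eigenvalues $\lambda_{i1}\ge\lambda_{i2}\ge\cdots$, which sum to one. Put
\[
e_i(D)=\sum_{j\le D}\lambda_{ij},\qquad e(\bD)=\prod_{i=1}^n e_i(D_i),
\]
with $e_i(D)=1$ for $D\ge I_i$. Note that $e_i(LD)\le Le_i(D)$ for integers $L\ge1$.

Any even convex penalty $R$ with $e^{-R}$ integrable gives such a prior. Examples are total variation and $p$-Laplacian penalties with a ridge term or a box constraint. The penalty of label propagation is proportional to $x^\top(I-\alpha S^{(i)})x$, where $S^{(i)}$ is the normalized graph. It gives the \emph{Gaussian field} with covariance proportional to $(I-\alpha S^{(i)})^{-1}$.

\medskip\noindent\textbf{The relation:} Let $X_i\in\R^{I_i\times r}$ have columns with law $\nu_i$, all $nr$ columns being independent. Write $X_i(a_i)$ for a row. For a fixed core $\G\in(\R^r)^{\otimes n}$ of Frobenius norm one, set
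\begin{equation}\label{eq:T}
\T(a)=\langle\G,\;X_1(a_1)\otimes\cdots\otimes X_n(a_n)\rangle .
\end{equation}
Then $\E\T=0$ and $\E\|\T\|^2=1$. The covariance of $\T$ has eigenvectors $\psi_{\bj}=\otimes_i\psi_{ij_i}$ and eigenvalues $\lambda_{\bj}=\prod_i\lambda_{ij_i}$. For Gaussian fields the $\psi_{\bj}$ are eigenvectors of the tensor product graph. We assume that, for every $i$,
\begin{equation}\label{eq:cond}
\sigma_r(\G_{(i)})\ge\sigma>0,\qquad \lambda_{i1}\le\chi\lambda_{ir},
\end{equation}
where $\G_{(i)}$ is the mode-$i$ unfolding. For $r=1$ this is no restriction.

\medskip\noindent\emph{\textbf{Task: hyperlink prediction}}
\begin{itemize}
\item \emph{Input relations:} $m$ independent uniform tuples $a^v$ with conditionally independent labels $y_v\in\{-1,1\}$. The mean of $y_v$ is $\gamma\T(a^v)$, clipped to $[-1,1]$, where $\gamma>0$. The effective sample size is $M=m\gamma^2$.
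\item \emph{Side information:} the eigen-pairs $(\lambda_{ij},\psi_{ij})$ and the parameters $r,\sigma,\chi,\gamma$.
\item \emph{Learning task:} output $F$ with small risk $\E\|F-\T\|^2$. The zero estimator has risk one.
\end{itemize}
Fix a tolerance $\epsilon\in(0,1)$. The letter $C$ denotes a sufficiently large constant depending only on $n,r,\sigma,\chi,\epsilon$. Let $\mathcal E$ be the event that $\gamma|X_i(a_i)|^n\le1/2$ for all $i$ and $a_i$. On $\mathcal E$ we have $|\gamma\T|\le1/2$ everywhere. We assume that clipping is rare:
\begin{equation}\label{eq:clip}
\Pb(\mathcal E^c)\le e^{-C\Delta}.
\end{equation}
Here $\Delta\ge1$ is the degree under consideration, and $\Delta=1$ in statements that mention no degree. For priors supported in $[-b,b]^{I_i}$, this holds for all $\Delta$ when $\gamma\le\frac12(b\sqrt r)^{-n}$. Log-concave variables have exponential tails. So if all vertex variances are at most $V$, it holds when $\gamma\le(C'\sqrt V(\Delta+\ell))^{-n}$ for a suitable constant $C'$.

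\section{Label propagation and polynomial estimators}\label{sec:lp}
In this section we bound the risk of a polynomial estimator by a functional of its mean, and apply the bound to label propagation.

\begin{defn}
An estimator has \emph{degree $\Delta$} if each of its entries is a polynomial of degree at most $\Delta$ in $y_1,\dots,y_m$. The coefficients may depend arbitrarily on the sampled tuples, the graphs, the priors and the core.
\end{defn}

Write such an estimator in multilinear form, replace $y_v$ by $\gamma\T(a^v)$, and average over the tuples. This gives a polynomial map $g(\T)$ of degree at most $\Delta$, which equals $\E[F\mid\T]$ on $\mathcal E$. Regard $\nabla^kg$ as a function of $k+1$ tuples, one of which indexes the output, and define
\begin{equation}\label{eq:R}
\mathcal R=\|\T-g(\T)\|^2+\sum_{k=1}^{\Delta}\frac{\|\nabla^kg(\T)\|^2}{k!\,(2M)^k}.
\end{equation}

\begin{lem}\label{lem:bessel}
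Under \eqref{eq:clip}, an estimator of degree $\Delta$ has risk at least $(1-\epsilon)\E\mathcal R$.
\end{lem}
\begin{proof}
Fix factors in $\mathcal E$ and one entry $F_b$, with mean $g_b$. Put $s_v=\gamma y_v/(1+\gamma y_v\T(a^v))$. Given the tuples, the $s_v$ are independent and centered, with variance at most $2\gamma^2$. For small $h$, a change of measure gives
\[
g_b(\T+h)=\E\Big[F_b\prod_v\big(1+h(a^v)s_v\big)\Big].
\]
For a symmetric function $H$ of $k$ tuples let $Z_k(H)=\sum_{|S|=k}H((a^v)_{v\in S})\prod_{v\in S}s_v$. Comparing terms of degree $k$ and polarizing gives $\E[F_bZ_k(H)]=\langle\nabla^kg_b,H\rangle/k!$. The $Z_k$, $k\ge1$, are centered and mutually orthogonal, and $\E Z_k(H)^2\le(2M)^k\|H\|^2/k!$. Take $H=\nabla^kg_b$, apply Bessel's inequality to $F_b-g_b$, and average over $b$. This shows that the conditional risk is at least $\mathcal R$ on $\mathcal E$.

Now $\mathcal R$ is a nonnegative polynomial of degree at most $2n\Delta$ in the factors, whose joint law is log-concave. By Cauchy--Schwarz and Fact \ref{f:cw},
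$\E[\mathcal R;\mathcal E^c]\le C_0^{2n\Delta}\Pb(\mathcal E^c)^{1/2}\E\mathcal R\le\epsilon\,\E\mathcal R$.
\end{proof}

Label propagation, the LowrankTLP algorithm of \cite{li} and kernel ridge regression all have degree one when their hyperparameters do not depend on the labels.

\begin{prop}\label{prop:lin}
Under \eqref{eq:clip}, an estimator of degree one has risk at least $(1-\epsilon)\sum_{\bj}\lambda_{\bj}/(1+2M\lambda_{\bj})$.
\end{prop}
\begin{proof}
Write $g(\T)=g_0+L\T$. Then
$\E\mathcal R\ge\sum_{\bj}\big(\lambda_{\bj}\|\psi_{\bj}-L\psi_{\bj}\|^2+\|L\psi_{\bj}\|^2/(2M)\big)$. Minimize each term and apply Lemma \ref{lem:bessel}.
\end{proof}

\section{Staged low-rank label propagation}
In this section we first define the threshold and state the main theorem. We then describe one learning step, assemble the algorithm, and analyze the error.

\subsection{Optimization formulation}\label{sec:opt}
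A \emph{state} is an integer vector $\bd$ with $0\le d_i\le I_i$. It records that $X_i$ has been learned on its first $d_i$ eigenvectors. A \emph{move} from $\bd$ is a state $\bD\ge\bd$ with $\bD\ne\bd$, written $\bD>\bd$. With $B=\{i:D_i>d_i\}$, put
\[
w(\bd,\bD)=\begin{cases}D_i,&B=\{i\},\\[2pt] \big(\prod_{i\in B}D_i\big)^{1/2},&|B|\ge2.\end{cases}
\]
In both cases $w\ge\min_{i\in B}D_i$. The \emph{cost} of the move is $w(\bd,\bD)/e(\bD)\in[1,\infty]$. Its numerator is the sample size for completing a tensor on the modes in $B$. Its denominator is the available fraction of the signal. For $\rho\in(0,1)$ define
\begin{equation}\label{eq:Mstar}
M^*(\rho)=\max_{\bd:\;e(\bd)<\rho}\;\;\min_{\bD>\bd}\;\frac{w(\bd,\bD)}{e(\bD)}.
\end{equation}
This is the cost of leaving the hardest state that explains less than $\rho$ of the variance.

\begin{thm}\label{thm:main}
Let the priors be centered and log-concave, and assume \eqref{eq:cond} and \eqref{eq:clip}. For every $\rho\in(0,1)$:
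\begin{itemize}
\item[(a)] If $M\ge M^*(\rho)\,\ell^{C}$, then the output of Algorithm \ref{alg}, divided by $\gamma$, has risk at most $1-\rho+\epsilon$.
\item[(b)] If $1\le M\le M^*(\rho)/(\Delta\ell)^{C}$, then every estimator of degree $\Delta$ has risk at least $1-\rho-\epsilon$.
\end{itemize}
\end{thm}

The constant $C$ does not depend on $\rho$, so the theorem locates the whole learning curve.

\subsection{Selection of a factor subspace}\label{sec:step}
A \emph{feature map} on graph $j$ is a map $\Phi$ from its vertices to $\R^p$ with $\E_a\Phi(a)\Phi(a)^\top=I$. Write $\Phi[X_j]=\E_a\Phi(a)X_j(a)^\top$. The \emph{band} $\Phi_{j,D}$ lists the first $\max(D,r)$ eigenvectors.

One step takes feature maps $\Phi_j$ of dimensions $p_j$, numbers $s_j>0$, a target mode $i$ and an accuracy $\eta\le1/2$. With $\omega=\eta/6$, it trims the features:
\[
\bar\Phi_j(a)=\Phi_j(a)\,1\{|\Phi_j(a)|^2\le p_j/(\omega^2s_j)\}.
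\]
Let $\xi(a)=\bar\Phi_i(a_i)$ and $\zeta(a)=\otimes_{j\ne i}\bar\Phi_j(a_j)$, of dimensions $p=p_i$ and $p'=\prod_{j\ne i}p_j$. Let $\hat A_1,\hat A_2$ be the averages of $y\,\xi\zeta^\top$ over two fresh batches of $m_0$ samples. The step returns the matrix $\hat U$ of the $r$ leading left singular vectors of $\hat A_1\hat A_2^\top$.

\begin{lem}\label{lem:step}
Let $\T$ have the form \eqref{eq:T}, with fixed factors whose rows have norm at most one and with $\sigma_r(\G_{(i)})\ge\sigma$. Let $|y|\le1$ and $\E[y\mid a]=\T(a)$. Suppose $\sigma_r(\Phi_j[X_j])^2\ge s_j$ for all $j$, and put $s=\prod_js_j$. There is $C_1=C_1(n,\sigma,\eta)$ such that, if
\[
m_0s\ge C_1\ell\max(p,\sqrt{pp'}),
\]
then with probability at least $1-\eta/N$ every $z$ in the column space of $\Phi_i[X_i]$ satisfies $|z-\hat U\hat U^\top z|\le\eta|z|$.
\end{lem}
\begin{proof}
By Markov's inequality at most a fraction $\omega^2s_j$ of the vertices of graph $j$ are trimmed. The rows of $X_j$ are bounded, so Cauchy--Schwarz gives
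\begin{equation}\label{eq:trim}
\|\Phi_j[X_j]-\bar\Phi_j[X_j]\|\le\omega\sqrt{s_j}.
\end{equation}
The mean of $\hat A_k$ is $A=\bar\Phi_i[X_i]\,\G_{(i)}(\otimes_{j\ne i}\bar\Phi_j[X_j])^\top$. It has rank $r$, the same column space as $\bar\Phi_i[X_i]$, and $\sigma_r(A)\ge2^{-n}\sigma\sqrt s$. The vectors $\xi$ and $\zeta$ are independent, their second moment matrices are at most $I$, and $|\xi||\zeta|\le b:=\omega^{-n}\sqrt{pp'/s}$.

Let $u$ be a large multiple of $\ell$, and let $\delta$ be a small constant. For large $C_1$,
\[
\max(p,\sqrt{pp'})\,u/m_0\le\delta^2s,\qquad bu/m_0\le\delta\sqrt s.
\]
For a fixed matrix $V$ with $v$ orthonormal columns, the variance parameter of $y\xi\zeta^\top V$ in Fact \ref{f:bern} is at most $\max(p,v)$. Hence, except with probability $2N^ne^{-u}$,
\begin{equation}\label{eq:bern}
\|(\hat A_k-A)V\|\le\sqrt{2\max(p,v)u/m_0}+2\delta\sqrt s.
\end{equation}
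For $v\le p$ the right side is at most $4\delta\sqrt s$.

From now on let $V$ span the row space of $A$, and put $P=I-VV^\top$ and $W=P\hat A_2^\top=P(\hat A_2-A)^\top$. Then
\begin{equation}\label{eq:split}
\hat A_1\hat A_2^\top=(\hat A_1V)(\hat A_2V)^\top+\hat A_1W.
\end{equation}
Apply \eqref{eq:bern} to $V$, to the identity, and to the direction of $P\zeta(a)$ for each of the at most $N^n$ tuples. The second application bounds $\|W\|$. The third gives $|W^\top\zeta(a)|\le4\delta\sqrt s\,|\zeta(a)|$ for all $a$.

Given the second batch, $y\xi\zeta^\top W$ has mean $AW=0$, norm at most $4\delta\sqrt s\,b$, and variance parameter at most $p\|W\|^2$. Fact \ref{f:bern} now gives
\[
\|\hat A_1W\|\le\sqrt{2pu/m_0}\,\|W\|+8\delta\sqrt s\,bu/m_0\le13\delta^2s.
\]
By the choice of $u$, all these bounds hold together with probability at least $1-\eta/N$.

If $Q$ has rank $r$ and $\hat P$ projects on the $r$ leading left singular vectors of $Q+E$, then $\|(I-\hat P)Q\|\le2\|E\|$. So $\hat P$ is within $2\|E\|/\sigma_r(Q)$ of the projector on the column space of $Q$. We apply this three times: to \eqref{eq:trim}, to $AV$ and $\hat A_1V$, and to \eqref{eq:split}. In the last case the first term has $r$-th singular value at least $\sigma_r(A)^2/4$. The three distances total at most $2\omega+8\cdot2^n\delta/\sigma+104\cdot4^n\delta^2/\sigma^2$, which is at most $\eta$ for small $\delta$.
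\end{proof}

\subsection{StagedTLP algorithm}
Algorithm \ref{alg} repeatedly takes the cheapest move. A mode that is not raised is represented by the $r$ features $\Psi_j$ already learned for it. That mode then contributes its signal to the step at the price of only $r$ dimensions.

\begin{algorithm}[h]
\caption{StagedTLP}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} samples, bases $\psi_{ij}$, profiles $e_i$, target $\rho$, scale $\theta$, accuracy $\eta$.
\STATE Split the samples into $2n\lceil\log_2N\rceil+1$ batches of equal size $m_0$. Set $\bd\leftarrow\boldsymbol0$.
\WHILE{$e(\bd)<\rho$}
\STATE Find a cheapest move $\bD$, with raised set $B$. Choose $i\in B$ with the smallest $D_i$.
\STATE $D_i\leftarrow\min(2D_i,I_i)$.
\STATE For $j\in B$ set $\Phi_j=\Phi_{j,D_j}$ and $s_j=\theta e_j(D_j)$. For $j\notin B$ set $\Phi_j=\Psi_j$ and $s_j=\theta e_j(d_j)/2$.
\STATE Run the step of Section \ref{sec:step} with target $i$. Set $\Psi_i\leftarrow\hat U^\top\Phi_i$ and $d_i\leftarrow D_i$.
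\ENDWHILE
\STATE Let $\hat\G$ be the average of $y\otimes_i\Psi_i(a_i)$ over a fresh batch.
\STATE {\bfseries Output:} $\hat\T(a)=\langle\hat\G,\otimes_i\Psi_i(a_i)\rangle$.
\end{algorithmic}
\end{algorithm}

\subsection{Time and space complexity}
Each update takes $d_i$ to at least $\min(2d_i+2,I_i)$, so there are at most $n\lceil\log_2N\rceil$ steps. For each $B$ the cost factorizes over the modes, so a cheapest move is found in time $O(N)$. Summing over $v$ in the first batch and $v'$ in the second,
\[
\hat A_1\hat A_2^\top=\frac1{m_0^2}\sum_{v,v'}y_vy_{v'}\Big[\prod_{j\ne i}\big\langle\bar\Phi_j(a^v_j),\bar\Phi_j(a^{v'}_j)\big\rangle\Big]\bar\Phi_i(a_i^v)\bar\Phi_i(a_i^{v'})^\top .
\]
The bracket propagates labels from one batch to the other through a product kernel on the remaining graphs. After tabulating one Gram matrix per graph, a step costs $O(m^2+N^3)$ arithmetic operations, with singular value decomposition counted as cubic. For fixed $n$ and $r$, the total time is $O((m^2+N^3)\ell)$ and the space is $O(m+N^2)$. Each query takes constant time.

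\subsection{Error analysis}
\subsubsection{Upper bound for StagedTLP}
We first give a guarantee that uses no prior. Definition \eqref{eq:Mstar} makes sense for any nondecreasing profiles with $e_i(0)=0$ and $e_i(I_i)=1$. The final state $\bd$ depends only on the profiles and $\rho$, and it satisfies $e(\bd)\ge\rho$. Let $\Pi$ project on the product of the bands $\Phi_{i,d_i}$ at that state.

\begin{thm}\label{thm:det}
Let $\T$ and the labels be as in Lemma \ref{lem:step}, with $\sigma_r(\G_{(i)})\ge\sigma$ for all $i$. Take any orthonormal bases and any profiles such that $\sigma_r(\Phi_{i,D}[X_i])^2\ge\theta e_i(D)$ for all $i$ and $1\le D\le I_i$. If $\eta$ is small in terms of $n,\epsilon$ and $m\ge C\theta^{-n}M^*(\rho)\ell^2$, then
\[
\E\|\hat\T-\T\|^2\le\|\T-\Pi\T\|^2+\epsilon\|\T\|^2 .
\]
\end{thm}
\begin{proof}
We maintain $\sigma_r(\Psi_j[X_j])^2\ge\theta e_j(d_j)/2$ whenever $d_j\ge1$. The chosen move has cost at most $M^*(\rho)<\infty$, so every $j\notin B$ has $d_j\ge1$. In terms of the move before line 5,
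\[
\max(p,\sqrt{pp'})\le2r^nw(\bd,\bD),\qquad s\ge(\theta/2)^ne(\bD).
\]
Thus Lemma \ref{lem:step} applies. It gives $\sigma_r(\Psi_i[X_i])^2\ge(1-\eta^2)s_i$, which restores the invariant. Errors do not accumulate, and all steps succeed with probability at least $1-n\eta$.

Let $\hat\Pi_i$ project mode $i$ on the span of $\Psi_i$, and put $\hat\Pi=\prod_i\hat\Pi_i$. Its range lies in that of $\Pi$. In band coordinates, every mode-$i$ fiber of $\Pi\T$ lies in the column space of $\Phi_{i,d_i}[X_i]$. On success, therefore,
\[
\|\Pi\T-\hat\Pi\T\|^2\le\sum_i\|(I-\hat\Pi_i)\Pi\T\|^2\le n\eta^2\|\T\|^2.
\]
On failure the left side is at most $\|\T\|^2$. Given the features, $\hat\T$ has mean $\hat\Pi\T$ and variance at most $r^n/m_0$. This is at most $\eta\|\T\|^2$, because $\|\T\|^2\ge\theta^n$ and $M^*\ge1$. Adding the contributions proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
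Fix $i$ and $D$, and consider the squared distance from one column of $\Phi_{i,D}[X_i]$ to the span of the others. Given the others, it is a nonnegative quadratic form whose mean is at least
\[
\sum_{j=r}^{\max(D,r)}\lambda_{ij}\ge\frac{e_i(D)}{r\chi}.
\]
Also, $\sigma_r^2$ is at least $1/r$ times the smallest of these squared distances. Apply Fact \ref{f:cw} with a union bound over modes, columns and powers of two $D$. Monotonicity in $D$ and $e_i(2D)\le2e_i(D)$ cover the other values. For a constant $c>0$, with probability at least $1-\eta$,
\[
\sigma_r(\Phi_{i,D}[X_i])^2\ge c\,e_i(D)/\ell^2\quad\text{for all }i,D.
\]
When this and $\mathcal E$ both hold, apply Theorem \ref{thm:det}, with tolerance $\epsilon/2$, to the factors $\gamma^{1/n}X_i$ and $\theta=c\gamma^{2/n}/\ell^2$. It suffices that $M$ exceed a constant times $M^*(\rho)\ell^{2n+2}$. Since $\E\|\T-\Pi\T\|^2\le1-e(\bd)\le1-\rho$, this event contributes at most $1-\rho+\epsilon/2$ to the risk.

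In every case, given the features, $\hat\T$ is a projection of the label mean plus centered noise of variance at most $r^n/m_0\le\gamma^2$. So the conditional risk is always at most $4\|\T\|^2+2$. By Fact \ref{f:cw}, $\E\|\T\|^4$ is bounded. The remaining event thus contributes at most $\epsilon/2$ when $\eta$ is small and $C$ is large.
\end{proof}

\subsubsection{Lower bound for polynomial estimators}\label{sec:lower}
We find a state from which every move is too expensive, and condition on noisy observations of the factors up to that state. We then show that the conditional cumulants of $\T$ are too small for a polynomial to use. For a Gaussian prior one could simply reveal the leading coordinates. For a general log-concave prior, doing so can shift the other coordinates and inflate their variances. Lemmas \ref{lem:info} and \ref{lem:cond} control these effects. Lemma \ref{lem:cum} controls the higher cumulants.

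\begin{lem}\label{lem:info}
Let $z$ be isotropic and log-concave in dimension at most $N$. There is $\Lambda\ge1$, a universal multiple of $\ell^2$, such that every observation $O$ satisfies
$\E\big|\E[z\mid O]\big|^2\le\Lambda\,(\mathrm I(z;O)+1)$, where $\mathrm I$ denotes mutual information.
\end{lem}

\begin{lem}\label{lem:cum}
A log-concave vector in dimension at most $N$ with covariance $A$ has cumulant tensors satisfying $\|\kappa_b\|^2\le(C_0b^2\ell)^b\tr A^b$ for all $b\ge2$, in Hilbert--Schmidt norm.
\end{lem}

Both lemmas are proved in Appendix \ref{app:proofs}. For a state $\bd$, define $q_i=e_i(d_i+1)$. If $d_i<I_i$, define
\[
t_i=\frac{q_i}{d_i+1},\qquad \phi_i=\max_{d_i<D\le I_i}\frac{e_i(D)}{\sqrt D},\qquad f_i=\min(\phi_i,\sqrt{t_i}).
\]
If $d_i=I_i$, put $t_i=f_i=0$. Taking $D=d_i+1$ in $\phi_i$ shows that in both cases
\begin{equation}\label{eq:qtf}
t_i\le f_i\le1,\qquad q_i\le1,\qquad q_it_i\le f_i^2\le t_i .
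\end{equation}

\begin{lem}\label{lem:cond}
Let $x\sim\nu_i$. There is a randomized observation of $x$ given which $x$ is log-concave, with mean $\mu$ and covariance $A$ as follows. For a universal constant $C_2$, almost surely $\|A\|\le\ell^{C_2}t_i$ and $\tr A^2\le\ell^{C_2}f_i^2$, and
\begin{equation}\label{eq:mean}
\E\|\mu\|^2\le e_i(D)\big(1+\ell^{C_2}(d_i+1)/D\big)\quad\text{for every }D>d_i .
\end{equation}
\end{lem}
\begin{proof}
Drop the index $i$. If $d=I$, reveal $x$. Otherwise write $x=\sum_j\sqrt{\lambda_j}\,z_j\psi_j$ with $z$ isotropic and log-concave, using independent Gaussian coordinates where $\lambda_j=0$.

First observe $z_1,\dots,z_d$ with independent Gaussian noise of variance $1/N$. This carries at most $d\ell$ nats. Then repeat the following while the conditional covariance of $z$ has an eigenvalue $v>4\Lambda$: observe the coordinate of $z$ along a corresponding eigenvector, with Gaussian noise of variance $v$.

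Each repetition carries less than one nat given the past. It moves the conditional mean $\bar z$ by at least $v/2>2\Lambda$ in expected squared norm, since the best linear estimate already explains $v/2$. Let $J$ be the number of repetitions, truncated at a fixed bound. Martingale increments are orthogonal, so Lemma \ref{lem:info} gives
\[
2\Lambda\,\E J\le\E|\bar z|^2\le\Lambda(d\ell+\E J+1).
\]
Hence $\E J\le d\ell+1$. Removing the truncation, the process stops almost surely, and $\E|\bar z|^2\le2\Lambda\ell(d+1)$ by Fatou's lemma. Since $\E\bar z_j^2\le1$ and $\lambda_j\le e(D)/D$ for $j>D$, we obtain \eqref{eq:mean}.

Every observation multiplies the density by a log-concave factor, so the final conditional law is log-concave. By Fact \ref{f:bl}, the conditional covariance of $z_1,\dots,z_d$ is at most $I/N$. That of the other coordinates is at most $4\Lambda I$. A positive semidefinite matrix is at most twice its two-block diagonal part. Thus $A\preceq\bar A$, where $\bar A$ is diagonal with entries
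\[
2\lambda_j/N\le2t\quad(j\le d),\qquad 8\Lambda\lambda_j\le8\Lambda\min(t,\phi/\sqrt j)\quad(j>d).
\]
Here we used $\lambda_j\le e(j)/j$. This bounds $\|A\|$. Because $dt^2\le\phi^2$, we have $\tr\bar A^2\le4\phi^2+64\Lambda^2(1+\ell)\phi^2$. We also have $\tr\bar A^2\le\|\bar A\|\tr\bar A\le64\Lambda^2t$. Since $\tr A^2\le\tr\bar A^2$, the lemma follows.
\end{proof}

The next lemma chooses the state. It leaves room for the factor $\ell^{C_2}$ in \eqref{eq:mean}.

\begin{lem}\label{lem:state}
Let $L\ge1$ be an integer, $M\ge1$, and $\delta,\eta\in(0,1)$. Put $M'=2^nM/\delta$. Suppose $2LM'<M^*(\rho)$ and $L^n\delta\le\eta$. Then some state $\bd$ satisfies $e(L(\bd+\one))\le\rho+\eta$ and
\begin{equation}\label{eq:block}
M\prod_{j\in B}f_j\prod_{j\notin B}q_j\le\delta\quad(|B|\ge2),\qquad Mt_i\prod_{j\ne i}q_j\le\delta\quad(1\le i\le n).
\end{equation}
\end{lem}
\begin{proof}
Start at $\boldsymbol0$. While some move $\bD$ costs at most $M'$, choose its raised mode $i$ with the smallest $D_i$ and set $d_i=D_i$. Let $\bd$ be the final state, and put $\bd^+=\bd\vee\one$. Then $q_j\le2e_j(d_j^+)$.

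The inequalities \eqref{eq:block} are trivial if a mode in $B$, or the mode $i$, has $d_j=I_j$. Otherwise, for the first inequality let $D_j$ attain $\phi_j$ for $j\in B$, and let $D_j=d_j^+$ elsewhere. This move has $w=\prod_{j\in B}\sqrt{D_j}$. For the second let $D_i=d_i+1$ and $D_j=d_j^+$ elsewhere. This move has $w\le d_i+1$. In each case the left side is at most $2^nMe(\bD)/w<2^nM/M'=\delta$.

If some $d_j=0$, the move to $\bd^+$ has $w=1$, so $e(\bd^+)<1/M'$. Then $e(L(\bd+\one))\le(2L)^n/M'\le\eta$.

If all $d_j\ge1$, it is enough to show $e(2L\bd)<\rho$. Suppose not, and let $\bd'$ be any state with $e(\bd')<\rho$. Some coordinate has $\min(2Ld_i,I_i)>d_i'$. Consider the first update that creates such a coordinate, made with a move $\bD$ and mode $i$. The state before this update is at most $\bd'$. From $\bd'$, move to $\bd'\vee\bD$ with coordinate $i$ replaced by $\min(2LD_i,I_i)$. The new raised set contains $i$ and lies in the old one. So $w$ grows by a factor of at most $2L$, while $e$ does not decrease. Every such $\bd'$ therefore has a move of cost at most $2LM'$, which contradicts $2LM'<M^*(\rho)$.
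\end{proof}

\begin{lem}\label{lem:rows}
Assume \eqref{eq:qtf}, \eqref{eq:block} and $M\ge1\ge\delta$. Let $k\ge2$, and let $p_i,h_i$ be nonnegative integers with $2p_i+h_i\le k$ and $\sum_i(p_i+h_i)\ge k-1$. Then
\[
M^{k}\prod_if_i^{2p_i}t_i^{h_i}q_i^{k-2p_i-h_i}\le M\delta^{k-1}.
\]
\end{lem}
\begin{proof}
Place the $k$ factors of mode $i$ in column $i$ of a $k\times n$ array, in an order to be chosen. The value of a row is $M$ times the product of its entries, and is at most $M$. Call a row \emph{good} if it contains a $t$ or two $f$'s. By $t_i\le f_i$ and \eqref{eq:block}, a good row has value at most $\delta$.

While a column contains both $q_i$ and $t_i$, replace them by two copies of $f_i$. This preserves the hypotheses and does not decrease the product. Call a column \emph{full} if it contains no $q$. Columns that are not full now contain no $t$. There are three cases.

If two columns are full, every row is good, and $\delta^k\le M\delta^{k-1}$.

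If no column is full, each column has at most $k-1$ entries $f$, and there are at least $2k-2$ in total. Place them cyclically in the first $k-1$ rows, continuing from one column to the next. These $k-1$ rows are good.

If only column $i$ is full, its $h_i$ rows containing $t_i$ are good. The other columns contain an even number of $f$'s, at least $2(k-1-p_i-h_i)=2p_i-2$. Use them to make as many as possible of the remaining $2p_i$ rows good. Either all rows become good, or exactly two rows consist of $f_i$ and $q$'s. The product of those two values is $M^2f_i^2\prod_{j\ne i}q_j^2\le M^2t_i\prod_{j\ne i}q_j\le M\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\eta$ be a small constant, $L=\lceil\ell^{C_2}/\eta\rceil$, and $\delta=(\Delta\ell)^{-C_4}$ with $C_4$ large. Once $C$ is large in terms of $C_4$, Lemma \ref{lem:state} supplies a state $\bd$. Apply Lemma \ref{lem:cond} independently to all $nr$ columns, and let $O$ collect the observations. Given $O$, the columns are independent and log-concave.

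Let $K_k(a^1,\dots,a^k)=\cum(\T(a^1),\dots,\T(a^k)\mid O)$. For a polynomial map $g$ of degree at most $\Delta$, Fact \ref{f:cum} gives
\[
\E[\langle\T,g(\T)\rangle\mid O]=\sum_{k=0}^\Delta\frac1{k!}\big\langle K_{k+1},\E[\nabla^kg\mid O]\big\rangle .
\]
Insert this in \eqref{eq:R}, use Jensen's inequality, and complete the square for each $k$. The result is
\begin{equation}\label{eq:lb}
\E[\mathcal R\mid O]\ge\E[\|\T\|^2\mid O]-\|K_1\|^2-\sum_{k=2}^{\Delta+1}(2M)^{k-1}\|K_k\|^2 .
\end{equation}

The conditional means of the columns are independent and centered. Hence \eqref{eq:mean} with $D=L(d_i+1)$ gives
\begin{equation}\label{eq:K1}
\E\|K_1\|^2=\prod_i\E\|\mu_i\|^2\le(1+\eta)^n(\rho+\eta),
\end{equation}
where $\mu_i$ is the conditional mean of one column of $X_i$. Let $\mathcal A$ be the event that every conditional mean in every mode $i$ has squared norm at most $2\ell^{C_2}q_i/\eta$. By \eqref{eq:mean} with $D=d_i+1$ and Markov's inequality, $\Pb(\mathcal A^c)\le nr\eta$.

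Now expand $K_k$ multilinearly in the entries of $\G$, whose absolute values sum to at most $r^{n/2}$, and apply Fact \ref{f:cum}. This yields a sum over at most $k^{nk}$ tuples of partitions $(\pi_1,\dots,\pi_n)$ whose blocks together connect $\{1,\dots,k\}$. Each term is a tensor product of cumulants of columns, one for each block, so its norm is the product of their norms. A block that mixes different columns contributes zero.

On $\mathcal A$, a singleton block in mode $i$ has squared norm at most $2\ell^{C_2}q_i/\eta$. By Lemmas \ref{lem:cum} and \ref{lem:cond}, a block of size $b\ge2$ has squared norm at most $(C_0b^2\ell^{1+C_2})^bf_i^2t_i^{b-2}$. Let $p_i$ count the blocks of $\pi_i$ of size $b\ge2$, and let $h_i$ be the sum of $b-2$ over these blocks. Then $\pi_i$ has $k-2p_i-h_i$ singletons, and connectivity forces $\sum_i(p_i+h_i)\ge k-1$. By Lemma \ref{lem:rows} and the triangle inequality, on $\mathcal A$,
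\[
(2M)^{k-1}\|K_k\|^2\le(k\ell)^{C_3k}\delta^{k-1},
\]
where $C_3$ depends only on $n,r,\eta$. Since $k\le2\Delta$ and $k\le2(k-1)$, the sum in \eqref{eq:lb} is at most $\sum_{k\ge2}((2\Delta\ell)^{2C_3}\delta)^{k-1}\le\eta$ for large $C_4$.

Finally $\mathcal R\ge0$, so we may integrate \eqref{eq:lb} over $\mathcal A$ alone. Using \eqref{eq:K1} and Fact \ref{f:cw},
\[
\E\mathcal R\ge1-C_0^{2n}\sqrt{nr\eta}-(1+\eta)^n(\rho+\eta)-\eta\ge1-\rho-\epsilon/2
\]
for small $\eta$. Lemma \ref{lem:bessel}, with tolerance $\epsilon/2$, completes the proof.
\end{proof}

\subsubsection{The statistical limit}
For comparison, let $M_{\rm stat}(\rho)=\min\{D:e(D,\dots,D)\ge\rho\}$. The following proposition is proved in Appendix \ref{app:proofs}.

\begin{prop}\label{prop:stat}
Let the priors be centered and log-concave, and assume \eqref{eq:clip}. If $M\ge CM_{\rm stat}(\rho)$, some estimator has risk at most $1-\rho+\epsilon$. If $1\le M\le M_{\rm stat}(\rho)/\ell^C$, every estimator has risk at least $1-\rho-\epsilon$.
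\end{prop}

\section{Related work}
Earlier methods for learning relations with graphs fall into two groups.

The first group smooths labels on the product graph \cite{kashima,liu,li}. Li et al.\ \cite{li} also prove a denoising bound and a transductive generalization bound. These do not identify the number of labels needed. Proposition \ref{prop:lin} applies to the methods in this group that are linear in the labels.

The second group combines low rank with side information. Our model, with Gaussian fields, corresponds to the within-mode graph regularization of Narita et al.\ \cite{narita}. Rao et al.\ \cite{rao} give statistical guarantees for matrices. For tensors, the closest results we know are those of Yu and Xi \cite{yuxi} and of Li and Ng \cite{ling}. The former obtain nearly linear sample size from one weight vector per mode that correlates with the factors. The latter use estimated subspaces. Their assumptions are not special cases of ours for $r>1$, and they do not give a threshold for general spectra. Luneau and Macris \cite{luneau} compute the asymptotic mutual information of spiked tensors with generative priors.

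Several tools in our proofs come from elsewhere.
\begin{itemize}
\item A single step of the algorithm is a trimmed version of the spectral estimators in \cite{ms,xyz}. Separating the row space in \eqref{eq:split} follows the idea of \cite{cz}. A complexity set by the hardest of several stages also appears as leap complexity in \cite{leap}.
\item The cumulant method for low-degree estimation is due to Schramm and Wein \cite{sw}, and \eqref{eq:lb} is a version of their bound. Conditioning is combined with that method in \cite{egv}.
\item Lemma \ref{lem:info} uses Eldan's stochastic localization \cite{eldan} in the manner of Eldan and Lehec \cite{el}. Observing directions of large variance is a form of pinning \cite{montanari,taming}. Iterating a functional inequality on polynomials, as in Lemma \ref{lem:cum}, is a known device \cite{aw}.
\end{itemize}
To our knowledge, the threshold \eqref{eq:Mstar} for side information and its validity for all centered log-concave priors have not appeared in the literature.

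\section{Examples}
In this section all graphs have $N$ vertices and $\rho\in(0,1)$ is fixed. The constants in $\asymp$ may depend on everything except $N$ and the eigenvalue index.

\subsection{Power-law spectra}
\begin{cor}\label{cor:power}
Suppose $\lambda_{ij}\asymp N^{\beta-1}j^{-\beta}$ for all $i,j$, where $0\le\beta<1$. Then
\[
M_{\rm stat}(\rho)\asymp N,\qquad M^*(\rho)\asymp N^{\max\{1,\;n\min(1/2,\,1-\beta)\}} .
\]
Under \eqref{eq:clip} with $\epsilon=\rho/4$, an estimator of degree one needs $M=\Omega(N^n)$ to reach risk $1-\rho$.
\end{cor}
\begin{proof}
We have $e_i(D)\asymp(D/N)^{1-\beta}$, which gives $M_{\rm stat}$. At the state $\boldsymbol0$, a move of finite cost raises every mode. Its cost is of order $\prod_iN^{1-\beta}D_i^{\beta-1/2}\ge N^{n\min(1/2,1-\beta)}$. For small $c$, the state with all $d_i=\lfloor cN\rfloor$ has $e(\bd)<\rho$, and every move from it costs at least $cN$. This proves the lower bound on $M^*$.

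For the upper bound, the move to $(N,\dots,N)$ always costs at most $N^{n/2}$. Let $d=\min_id_i$. If $d=0$, the move to $\bd\vee\one$ costs $O(N^{n(1-\beta)})$. If $d\ge1$, raising a smallest coordinate by one costs $O(d(N/d)^{n(1-\beta)})=O(\max(N,N^{n(1-\beta)}))$.

Finally choose $c$ so that $\sum_ie_i(\lfloor cN\rfloor)\le\rho/4$. The indices with all $j_i>cN$ carry mass at least $1-\rho/4$ and have $\lambda_{\bj}\le(cN)^{-n}$. If $M\le\rho(cN)^n/8$, Proposition \ref{prop:lin} gives risk at least $(1-\rho/4)^2/(1+\rho/4)>1-\rho$.
\end{proof}

For $n\ge3$ the graphs start to help at $\beta=1/2$, and the gap closes at $\beta=1-1/n$. At the latter point a leading eigenvector carries only a fraction of order $N^{-1/n}$ of the variance of a factor.

\subsection{Gaussian fields on tori}
Let each graph be the torus $\mathbb Z_L^s$ with $s\ge3$ and $N=L^s$. Take the nearly massless Gaussian field, $\alpha=1-L^{-2}$. The eigenvalue of $(I-\alpha S)^{-1}$ at frequency $k\in(-L/2,L/2]^s$ is of order $L^2/(1+|k|^2)$. Counting lattice points shows that Corollary \ref{cor:power} applies with $\beta=2/s$ and bounded $\chi$. All vertex variances equal one. So \eqref{eq:clip} holds for polylogarithmic $\Delta$ and a suitable inverse polylogarithmic $\gamma$. Up to logarithmic factors, the numbers of labels are as follows.
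\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
 & Statistical limit & StagedTLP and low-degree bound & Linear methods (lower bound)\\\hline
$s=3$ & $N$ & $N^{\max(1,n/3)}$ & $N^n$\\\hline
$s\ge4$ & $N$ & $N^{n/2}$ & $N^n$\\\hline
\end{tabular}
\end{center}
If instead $\alpha$ stays bounded away from one, then $\beta=0$ on every graph, and $M^*\asymp N^{n/2}$.

\section{Conclusion}
For fixed order and rank, under the assumptions of Section \ref{sec:problem}, one spectral quantity governs hyperlink prediction with any centered log-concave graph priors. StagedTLP succeeds above it and low-degree polynomials fail below it, within polylogarithmic factors. The same formula tells the algorithm which ranks to use at each stage. It remains open to remove the logarithmic factors, to let the number of graphs grow, and to treat discrete priors such as Ising models. The lower bound is also specific to binary labels, since real-valued observations can carry further information in their magnitudes.

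\begin{thebibliography}{99}
\bibitem{zhu} X. Zhu, Z. Ghahramani and J. Lafferty, ``Semi-supervised learning using Gaussian fields and harmonic functions,'' ICML, 2003.
\bibitem{zhou} D. Zhou, O. Bousquet, T. N. Lal, J. Weston and B. Sch\"olkopf, ``Learning with local and global consistency,'' NIPS, 2003.
\bibitem{li} Z. Li, R. Petegrosso, S. Smith, D. Sterling, G. Karypis and R. Kuang, ``Scalable label propagation for multi-relational learning on the tensor product of graphs,'' arXiv:1802.07379.
\bibitem{bm} B. Barak and A. Moitra, ``Noisy tensor completion via the sum-of-squares hierarchy,'' COLT, 2016.
\bibitem{ms} A. Montanari and N. Sun, ``Spectral algorithms for tensor completion,'' \emph{Comm. Pure Appl. Math.}, 2018.
\bibitem{ling} J. Li and M. K. Ng, ``Tensor completion using subspace information,'' arXiv:2609.24501.
\bibitem{yuxi} C. L. Yu and X. Xi, ``Tensor completion with nearly linear samples given weak side information,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2022.
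\bibitem{kashima} H. Kashima, T. Kato, Y. Yamanishi, M. Sugiyama and K. Tsuda, ``Link propagation: A fast semi-supervised learning algorithm for link prediction,'' SDM, 2009.
\bibitem{liu} H. Liu and Y. Yang, ``Cross-graph learning of multi-relational associations,'' ICML, 2016.
\bibitem{narita} A. Narita, K. Hayashi, R. Tomioka and H. Kashima, ``Tensor factorization using auxiliary information,'' \emph{Data Min. Knowl. Discov.}, 2012.
\bibitem{rao} N. Rao, H.-F. Yu, P. Ravikumar and I. S. Dhillon, ``Collaborative filtering with graph information: Consistency and scalable methods,'' NIPS, 2015.
\bibitem{luneau} C. Luneau and N. Macris, ``Tensor estimation with structured priors,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{xyz} D. Xia, M. Yuan and C.-H. Zhang, ``Statistically optimal and computationally efficient low rank tensor completion from noisy entries,'' \emph{Ann. Statist.}, 2021.
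\bibitem{cz} T. T. Cai and A. Zhang, ``Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics,'' \emph{Ann. Statist.}, 2018.
\bibitem{leap} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz, ``SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics,'' COLT, 2023.
\bibitem{sw} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, 2022.
\bibitem{egv} B. Even, C. Giraud and N. Verzelen, ``Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering,'' preprint, 2025.
\bibitem{eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, 2013.
\bibitem{el} R. Eldan and J. Lehec, ``Bounding the norm of a log-concave vector via thin-shell estimates,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 2014.
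\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{taming} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, 2020.
\bibitem{aw} R. Adamczak and P. Wolff, ``Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order,'' \emph{Probab. Theory Related Fields}, 2015.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{cw} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Math. Res. Lett.}, 2001.
\bibitem{bl} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,'' \emph{J. Funct. Anal.}, 1976.
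\bibitem{klartag} B. Klartag, ``Logarithmic bounds for isoperimetry and slices of convex sets,'' \emph{Ars Inveniendi Analytica}, 2023.
\bibitem{kl} B. Klartag and J. Lehec, ``Bourgain's slicing problem and KLS isoperimetry up to polylog,'' \emph{Geom. Funct. Anal.}, 2022.
\bibitem{klsurvey} B. Klartag and J. Lehec, ``Isoperimetric inequalities in high-dimensional convex sets,'' arXiv:2406.01324.
\bibitem{ls} V. P. Leonov and A. N. Shiryaev, ``On a method of calculation of semi-invariants,'' \emph{Theory Probab. Appl.}, 1959.
\bibitem{gkkw} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.
\end{thebibliography}

\appendices
\section{Additional Definitions and Known Results}\label{app:facts}
A random vector is \emph{isotropic} if it is centered with identity covariance. Below, $C_0\ge1$ is a universal constant.

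\begin{fact}[\cite{tropp}]\label{f:bern}
Let $Z$ be a random $p\times p'$ matrix with $\|Z\|\le b$ and variance parameter $\max(\|\E ZZ^\top\|,\|\E Z^\top Z\|)\le v$. With probability at least $1-(p+p')e^{-u}$, the average of $m$ independent copies is within $\sqrt{2vu/m}+2bu/m$ of $\E Z$.
\end{fact}

\begin{fact}[\cite{cw}]\label{f:cw}
If $P$ is a polynomial of degree at most $k$ in a log-concave vector, then $(\E P^2)^{1/2}\le C_0^k\,\E|P|$. If $P$ is a nonnegative quadratic with $\E P>0$, then $\Pb(P\le\eta\,\E P)\le C_0\sqrt\eta$.
\end{fact}

\begin{fact}[\cite{bl}]\label{f:bl}
Marginals of log-concave functions are log-concave. A probability density equal to a log-concave function times $e^{-\tau|z|^2/2}$ has covariance at most $I/\tau$.
\end{fact}

\begin{fact}[\cite{klartag}]\label{f:kls}
If $z$ is isotropic and log-concave in dimension at most $N$, then $\mathrm{Var}\,P(z)\le C_0\ell\;\E|\nabla P(z)|^2$ for every polynomial $P$.
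\end{fact}

\begin{fact}[\cite{eldan,kl,klsurvey}]\label{f:loc}
Let $z$ be as in Fact \ref{f:kls}, and let $A_\tau$ be its conditional covariance given $\tau z+B_\tau$, where $B$ is an independent Brownian motion. Then $A_\tau\preceq I/\tau$, and $z=\int_0^\infty A_\tau\,dW_\tau$, where $W$ is the innovation Brownian motion. For $0<\tau\le1/(C_0\ell^2)$, we have $\Pb(\|A_\tau\|>2)\le e^{-1/(C_0\tau)}$.
\end{fact}

\begin{fact}\label{f:cum}
Suppose all moments are finite. For a scalar $Y$, a vector $Z$ and a polynomial $g$,
\[
\E[Yg(Z)]=\sum_{k\ge0}\frac1{k!}\big\langle\cum(Y,Z,\dots,Z),\E\nabla^kg(Z)\big\rangle,
\]
with $k$ copies of $Z$. This follows by comparing coefficients in the formal power series for $g=e^{\langle\xi,Z\rangle}$. Next, let the families $(z_{iv})_{v\le k}$ be independent for different $i$. By \cite{ls},
\[
\cum\Big(\prod_iz_{i1},\dots,\prod_iz_{ik}\Big)=\sum_{\pi_1,\dots,\pi_n}\;\prod_i\prod_{S\in\pi_i}\cum(z_{iv}:v\in S),
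\]
where the sum is over tuples of partitions of $\{1,\dots,k\}$ whose blocks together connect that set.
\end{fact}

\begin{fact}[{\cite[Theorem 7.1]{gkkw}}]\label{f:ls}
Suppose the responses and all functions in a finite class $\mathcal N$ are bounded by $b$, and let $f^*$ be the regression function. For $\eta\in(0,1)$, least squares over $\mathcal N$ on $m$ independent samples satisfies
$\E\|\hat f-f^*\|^2\le(1+\eta)\min_{f\in\mathcal N}\|f-f^*\|^2+C_0b^2(1+\log|\mathcal N|)/(\eta m)$.
\end{fact}

\section{Proofs}\label{app:proofs}
\subsection{Proof of Lemma \ref{lem:info}}
\begin{proof}
Run the process of Fact \ref{f:loc} with $B$ independent of $(z,O)$. Let $\tau_0=c/\ell^2$ for a small universal $c$. Define $z'$ by the integral for $z$, with the integrand set to zero whenever $\tau\le\tau_0$ and $\|A_\tau\|>2$. By the It\^o isometry,
\[
\E|z-z'|^2\le N\int_0^{\tau_0}\tau^{-2}e^{-1/(C_0\tau)}\,d\tau=C_0Ne^{-1/(C_0\tau_0)}\le1 .
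\]
In any unit direction, the quadratic variation of $z'$ is at most $4\tau_0+1/\tau_0\le5/\tau_0$. Hence $\log\E e^{\langle\xi,z'\rangle}\le5|\xi|^2/(2\tau_0)$ for all $\xi$. Apply the variational formula for relative entropy to the conditional law of $z'$, optimize over $\xi$, and average. This gives $\E|\E[z'\mid O]|^2\le10\,\mathrm I(z';O)/\tau_0$.

Since $z'$ is a function of $(z,B)$, we have $\mathrm I(z';O)\le\mathrm I(z;O)$. Therefore $\E|\E[z\mid O]|^2\le20\,\mathrm I(z;O)/\tau_0+2$, and we may take $\Lambda=20/\tau_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cum}}
\begin{proof}
Center the vector and write its coordinates in an eigenbasis of $A$ as $\sqrt{a_j}\,z_j$, omitting zero eigenvalues. Then $z$ is isotropic and log-concave. Let $\tilde\kappa_b$ be its cumulants. Define symmetric tensors $P_k(z)$ by
\[
\frac{e^{\langle\xi,z\rangle}}{\E e^{\langle\xi,z\rangle}}=\sum_{k\ge0}\frac{\langle P_k(z),\xi^{\otimes k}\rangle}{k!}.
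\]
Comparing coefficients shows that, for $k\ge1$ and symmetric $H$,
\[
\E P_k=0,\qquad\partial_j\langle P_k,H\rangle=k\langle P_{k-1},H(j,\cdot)\rangle,\qquad\E[z_jP_k]=\tilde\kappa_{k+1}(j,\cdot).
\]
Applying Fact \ref{f:kls} $k$ times gives $\E\langle P_k,H\rangle^2\le(C_0\ell)^k(k!)^2\|H\|^2$. Take $H=\tilde\kappa_{k+1}(j,\cdot)$. Then $\|H\|^2=\E[z_j\langle P_k,H\rangle]$, so Cauchy--Schwarz gives $\|H\|^2\le(C_0\ell)^k(k!)^2$. Finally, the inequality of arithmetic and geometric means and the symmetry of $\tilde\kappa_b$ give
\[
\|\kappa_b\|^2=\sum_{j_1,\dots,j_b}a_{j_1}\cdots a_{j_b}\,\tilde\kappa_b(j_1,\dots,j_b)^2\le\sum_ja_j^b\,\|\tilde\kappa_b(j,\cdot)\|^2\le(C_0b^2\ell)^b\tr A^b.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:stat}}
\begin{proof}
Let $D=M_{\rm stat}(\rho)$, and let $\Pi$ project on the first $D$ eigenvectors in every mode. Consider the tensors in its range that have multilinear rank at most $r$ and norm at most $R$. Discretizing the core and the orthonormal factors gives an $\eta$-net of this set of size $e^{O(D)}$, where the constant depends on $n,r,R,\eta$. Clip its members to $[-1/\gamma,1/\gamma]$ and fit $y/\gamma$ by least squares.

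On $\mathcal E\cap\{\|\T\|\le R\}$, clipping does not increase the distance to $\T$. Fact \ref{f:ls} then bounds the conditional risk by $(1+\eta)(\|\T-\Pi\T\|+\eta)^2+O(D/M)$. Elsewhere the loss is at most $2R^2+2\|\T\|^2$, which contributes $O(R^{-2})+4R^2\Pb(\mathcal E^c)$ because $\E\|\T\|^4$ is bounded. Choose $R$ large, $\eta$ small and then $C$ large. Since $\E\|\T-\Pi\T\|^2\le1-\rho$, the first claim follows.

The smallest possible risk is $1-\E\|\E[\T\mid\text{data}]\|^2$. Let $P_i$ project mode $i$ on the eigenvectors of index at least $D$. The part of $\T$ with all indices below $D$ has variance less than $\rho$. By Jensen's inequality,
\[
\E\|\E[\T\mid\text{data}]\|^2\le\rho+\sum_i\E\|P_i\,\E[\T\mid\text{data},X_{-i}]\|^2,
\]
where $X_{-i}$ denotes the factors of the other modes. Fix $X_{-i}$. The relative entropy of one sample with respect to a sample with a fair label is at most $\gamma^2\|\T\|^2$. So the data carry at most $M\,\E[\|\T\|^2\mid X_{-i}]$ nats about any column $x$ of $X_i$. Since $\lambda_{ij}\le1/D$ for $j\ge D$, Lemma \ref{lem:info} gives
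\[
\E\big[\|P_i\,\E[x\mid\text{data},X_{-i}]\|^2\;\big|\;X_{-i}\big]\le\frac{\Lambda}{D}\big(M\,\E[\|\T\|^2\mid X_{-i}]+1\big).
\]
The tensor is linear in the columns of $X_i$, and the norms of the other columns have bounded moments. Each summand is therefore $O(\ell^2M/D)$, and the sum is at most $\epsilon$ for large $C$.
\end{proof}
\end{document}
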